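# On Evaluating with Clones: A Sharp Stability Theory for Nash Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmarks and leaderboards contain many agents and tasks that are copies, or near-copies, of one another. Nash averaging and its successors remove the effect of exact copies by rating agents against an equilibrium, but an arbitrarily small change in the scores can make their ratings jump. We determine how stable such ratings can be. We construct a rule that rates against an $\varepsilon$-equilibrium and is exactly invariant to copies and mixtures. Its ratings move by at most $\eta$ under perturbations of order $\eta^2\min(\varepsilon,\eta)/q$. Here $q$ bounds a measure of complexity that ignores redundancy and is at most the rank of the score table, and at most twice the logarithm of the number of distinct tasks. We prove that this radius is optimal in all three parameters, and we also find the optimal Lipschitz constant. In particular, no clone-invariant weighted average is uniformly continuous over tables of all sizes. Finally, we treat head-to-head and general-sum games and give a polynomial-time variant.

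## 1 Introduction

Learning systems are compared through tables of scores: language models on prompts, policies on environments, and game-playing agents against each other. These tables grow in an uncontrolled way. A developer may submit many checkpoints of one model, and a benchmark may contain many paraphrases of one question. A plain average then rewards the agents that do well on whatever was repeated most often.

Balduzzi et al. [1] asked for an evaluation method that is *invariant* to redundant copies and *continuous* in the data. They proposed Nash averaging, which rates each agent against an equilibrium distribution over tasks. The continuity they establish is that an equilibrium of one table is an approximate equilibrium of nearby tables. This does not control the ratings. For example, take two agents (rows) and two tasks (columns) with scores
$$\begin{pmatrix}1/2+t&1/2-t\\0&-1\end{pmatrix}.$$
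The second agent is rated $-1$ for small $t>0$ and $0$ for small $t<0$. Moreover, as Berriaud and Wattenhofer [2] point out, invariance to exact copies guarantees nothing once the copies are noisy. The example forces us to allow approximate equilibria, and it leaves the following question.

> *Can equilibrium ratings be invariant to redundancy and also stable under perturbations? If so, how large a perturbation can they withstand?*

The usual way to stabilize an equilibrium is to regularize it with entropy. Entropy counts copies, so it breaks invariance. We replace it by a potential that depends only on the convex hull of the columns. Its value at a point is the largest variation that a martingale can accumulate if it starts there and stays in the hull. This potential is automatically concave, with a quantitative margin. If short steps are not counted, it is also insensitive to any number of near-copies.

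The obstruction comes from cubic graphs of large girth. Near each vertex, such a graph carries bounded flows of divergence $-1$, although the divergence of any flow sums to zero over the graph. A rule that is too stable would patch these local flows into an impossible global one.

**Our contributions.** The requirements in [1] are informal, and the quantitative formulation is ours. We obtain three results.

- (*Invariant and stable ratings*) We define a rule on tables of all sizes that outputs the ratings of an $\varepsilon$-equilibrium and ignores copies and mixtures. At a table of complexity at most $q$, its ratings move by at most $\eta$ within a radius of order $\eta^2(\varepsilon\wedge\eta)/q$. A second rule stays within $\eta$ of the first and has Lipschitz constant of order $q/(\eta(\varepsilon\wedge\eta))$.
- (*Matching lower bounds*) Both bounds are optimal up to absolute constants. For $n$ distinct tasks and a fixed small $\eta$, the optimal radius is $\Theta(\varepsilon/\log n)$. When $\varepsilon\le\eta$, the lower bounds also hold for rules that are not invariant, so invariance costs only a constant factor.
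- (*Other games and computation*) The upper bounds extend to general-sum games, and both bounds hold for head-to-head leaderboards. If mixtures of tasks need not be ignored, a convex program achieves the optimal dependence on $n$ and $\varepsilon$.

**Notation.** We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, $\Delta_n$ for the probability simplex, $a\wedge b=\min(a,b)$, and $a_+=\max(a,0)$. Every martingale has finitely many steps, lives on a finite probability space, and starts at a deterministic point.

**Outline.** Section 2 sets up the problem. Section 3 constructs the two rules, and Section 4 shows that they are optimal. Section 5 covers other games and computation. The appendices contain all proofs and a discussion of limitations.

### Related work

**Game-theoretic evaluation.** Nash averaging [1] is closely related to maximal lotteries, whose independence of clones is studied in [5]. Marris et al. [13] define deviation ratings for general-sum games, which are invariant to copies and mixtures. Liu et al. [12] select equilibria with an entropy built from a similarity kernel. To our knowledge, these works do not bound the movement of the ratings uniformly over tables. Quantal response equilibria [14] are stable in zero-sum games, but they are not invariant. For selection from a list, logarithmic trade-offs between accuracy and smoothness appear in [6].

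**Approximate clones.** Procaccia et al. [16] reweight alternatives in reward learning. Berriaud and coauthors [2, 3] construct clone-robust weights in Euclidean and general metric spaces. These methods start from a given embedding or metric, and they do not select an equilibrium. We use only the scores. Comparing inputs of different sizes after duplicating them to a common size is standard for graph limits, and [10] develops it for general any-dimensional models.

**Martingales and selection.** Building uniformly convex functions from martingale variation is an idea of Pisier [15]. Srebro et al. [18] use it to obtain regularizers for online learning. Continuous selection of points from convex sets is studied in [17]. Our lower bound is a finite form of the fact that the boundary of a regular tree has no invariant probability measure. Willett [19] uses graphs of large girth for a related obstruction.

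## 2 How to discard redundancy: equivalent score tables

A *table* is a matrix $A\in[-1,1]^{m\times n}$, where $A_{ij}$ is the score of agent $i$ on task $j$. A distribution $p\in\Delta_n$ over tasks gives the ratings $Ap$.

**Definition 2.1.** Let $K(A)=\{Ap:p\in\Delta_n\}$ and $\operatorname{val}(A)=\min_{x\in K(A)}\max_i x_i$. The set of *$\varepsilon$-equilibrium ratings* is
$$K_\varepsilon(A)=\{x\in K(A):\max_i x_i\le \operatorname{val}(A)+\varepsilon\}.$$
A *rule* assigns a vector in $\mathbb R^m$ to each table with $m$ rows. It is *$(\varepsilon,\eta)$-accurate* if this vector is always within distance $\eta$ of $K_\varepsilon(A)$.

Nash averaging selects a point of $K_0(A)$. At the other extreme, $K_2(A)=K(A)$ contains every weighted average of the tasks.

**Definition 2.2.** A *redundant extension* of $A$ is a table $PAW$, where $P$ is row-stochastic, $W$ is column-stochastic, and all standard basis vectors occur among the rows of $P$ and among the columns of $W$. A rule $r$ is *invariant* if $r(PAW)_k=r(A)_i$ whenever row $k$ of $P$ is the $i$th basis vector.

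Thus an invariant rule ignores reordering, copies and mixtures, of agents as well as of tasks. We say that a rule *preserves dominance* if $r(A)_i\ge r(A)_k$ whenever row $i$ of $A$ is entrywise at least row $k$.

### 2.1 How to measure the size of a table

The number of columns is not invariant. We use the following quantity in its place.

**Definition 2.3.** The *complexity* of $A$ is
$$Q(A)=\sup\sum_t\mathbb E\|x_t-x_{t-1}\|^2,$$
where the supremum is over all martingales $(x_t)$ with values in $K(A)$.

Recall that $\gamma_2(A)$ is the least $\gamma$ for which $A=XY$, with the rows of $X$ of Euclidean norm at most $1$ and the columns of $Y$ of Euclidean norm at most $\gamma$.

**Proposition 2.4.** *Redundant extensions preserve $Q$. On matrices of a fixed shape $m\times n$, the function $\sqrt Q$ is a seminorm, and*
$$Q(A)\le2\|A\|^2\ln n,\qquad Q(A)\le\gamma_2(A)^2\le\|A\|^2\operatorname{rank}(A).$$

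The proof is in Appendix A.

## 3 Stability comes from a canonical potential

Fix $\varepsilon\in(0,2]$ and $\eta\in(0,1]$, and put $s=\eta/8$. We charge a step of length $z$ one of two costs:
$$c(z)=(z-s)_+^2,\qquad c_A(z)=c(z)+\frac{s^2}{1+Q(A)}\,z^2 .$$
The first ignores short steps. The second adds a small term that breaks ties.

**Definition 3.1.** For $x\in K(A)$, let
$$U_A(x)=\sup\sum_t\mathbb E\,c(\|x_t-x_{t-1}\|),$$
where the supremum is over martingales in $K(A)$ that start at $x$. Define $\widetilde U_A$ in the same way with the cost $c_A$. We let $r^\star(A)$ be the common limit of all maximizing sequences of $\widetilde U_A$ on $K_\varepsilon(A)$.

We show in Appendix B that this limit exists.

**Theorem 3.2.** *The rule $r^\star$ is invariant, preserves dominance, is continuous on tables of each shape, and satisfies $r^\star(A)\in K_\varepsilon(A)$. Let $q\ge1$, and let $A,B$ have the same shape, with $Q(A)\le q$. Then*
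$$\|A-B\|\le\frac{\eta^2(\varepsilon\wedge\eta)}{400\,q}\quad\Longrightarrow\quad\|r^\star(A)-r^\star(B)\|\le\eta .$$

Optimal values are more stable than optimizers. We therefore obtain a Lipschitz rule by writing each rating as a difference of two values. Let
$$M_A=\sup_{x\in K_\varepsilon(A)}U_A(x),\qquad \rho(A)_i=\frac1s\Big(\sup_{x\in K_\varepsilon(A)}\big[U_A(x)+sx_i\big]-M_A\Big).$$

**Theorem 3.3.** *The rule $\rho$ is invariant, preserves dominance, and satisfies $\|\rho(A)-r^\star(A)\|\le\eta$. Let $q\ge1$, and let $A,B$ have the same shape, with $Q(A)\le q$. Then*
$$\|\rho(A)-\rho(B)\|\le\frac{300\,q}{\eta(\varepsilon\wedge\eta)}\,\|A-B\| .$$

Both theorems are proved in Appendix B. Neither rule takes $q$ as an input. Only one of the two tables needs to have small complexity, which matters because enough near-copies can make $Q(B)$ arbitrarily large. Combining Theorem 3.2 with Proposition 2.4 gives the following guarantee.

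**Corollary 3.4.** *Start from a table with $n\ge2$ tasks. Add any number of copies and mixtures of its agents and tasks. Then change every entry by at most $\eta^2(\varepsilon\wedge\eta)/(800\ln n)$. Under $r^\star$, the rating of each original agent changes by at most $\eta$.*

## 4 The stability radius is optimal

The next result applies to every accurate rule, and so it matches both theorems above.

**Theorem 4.1.** *Let $\varepsilon\in(0,2]$ and $\eta\in(0,1/24]$, and let $r$ be an $(\varepsilon,\eta)$-accurate rule. If $\varepsilon>\eta$, assume also that duplicating and reordering tasks leaves $r$ unchanged. Then there are tables $A,B$ of the same shape with $\|r(A)-r(B)\|\ge2\eta$, and they can be chosen to satisfy either of the following.*

- **(Complexity)** *For any given $q\ge4$, both tables have complexity at most $q$, and*
$$\|A-B\|\le 6\cdot10^4\,\frac{\eta^2(\varepsilon\wedge\eta)}{q}.$$
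- **(Size)** *For any given $N\ge2^{10}$, both tables have at most $N$ rows and $N$ columns, and*
$$\|A-B\|\le\frac{168\,(\varepsilon\wedge\eta)}{\log_2N}.$$

The proof is in Appendix C. For $\eta\le1/24$ and $q\ge4$, the three theorems answer our question.

> *For invariant, $(\varepsilon,\eta)$-accurate rules on tables of complexity at most $q$, the largest radius within which ratings move by at most $\eta$ is $\Theta(\eta^2(\varepsilon\wedge\eta)/q)$. The smallest Lipschitz constant is $\Theta(q/(\eta(\varepsilon\wedge\eta)))$.*

The case $\varepsilon=2$, $\eta=1/24$ involves no equilibrium at all. It shows that every clone-invariant weighted average moves by at least $1/12$ under some perturbation of size $7/\log_2N$. The plain average, by contrast, is $1$-Lipschitz. So for weighted averages, the two requirements of [1] cannot hold with a modulus of continuity that is independent of size. By Proposition 2.4, our guarantees are independent of size on tables of bounded rank or bounded $\gamma_2$ norm.

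## 5 Stable rating rules

We now treat two other forms of evaluation and the cost of computing ratings. The proofs are in Appendix D.

### 5.1 Head-to-head leaderboards

When agents play each other, $A$ is antisymmetric and $\operatorname{val}(A)=0$. Adding copies or mixtures of agents replaces $A$ by $PAP^\top$, so Section 3 applies as stated. The extra structure does not allow better rates.

**Proposition 5.1.** *For $\varepsilon,\eta\le1/128$, $q\ge12$ and $N\ge2^{11}$, Theorem 4.1 holds for rules defined only on antisymmetric tables, with larger absolute constants. Here the invariance assumption refers to duplicating and reordering agents.*

### 5.2 General-sum games

Consider a game in which player $k$ has $n_k$ strategies and payoffs $G_k\in[0,1]$. As in [13], we rate a strategy by the gain from deviating to it. Let $D$ have one column for each strategy profile $a$, one row for each player $k$ and strategy $b$ of that player, and entries
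$$D_{(k,b),a}=G_k(b,a_{-k})-G_k(a).$$

**Corollary 5.2.** *The vector $r^\star(D)$ lists the deviation gains of an $\varepsilon$-coarse correlated equilibrium. Both $r^\star(D)$ and $\rho(D)$ are invariant to copies and mixtures of strategies. Theorems 3.2 and 3.3 apply with $q=\max(1,2\sum_k\ln n_k)$, and changing the payoffs by $\delta$ changes $D$ by at most $2\delta$.*

### 5.3 A polynomial-time rule

We do not know how to evaluate $U_A$ efficiently. A rate-distortion function can take its place if we give up invariance to mixtures of tasks and fix a bound $N$ on the number of substantially different tasks.

**Proposition 5.3.** *Fix $N\ge2$. There is a rule $\sigma$ with the following properties.*

1. *It is invariant to duplicating and reordering agents and tasks, and it preserves dominance.*
2. *It is Lipschitz on tables of every shape, with constant $2100\ln N/(\varepsilon\eta^2)$.*
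3. *Suppose that every column of $A$ is within $\eta/8$ of one of at most $N$ chosen columns. Then $\sigma(A)$ is within $\eta$ of $K_\varepsilon(A)$.*
4. *It can be computed to precision $\tau$ in time polynomial in the input length, $\ln N$, $1/\eta$ and $\log(1/\tau)$.*

The size bound in Theorem 4.1 uses accuracy only on tables with at most $N$ columns. Hence, for fixed $\eta\le1/24$, this Lipschitz constant has the optimal order.

## References

[1] D. Balduzzi, K. Tuyls, J. Perolat, T. Graepel. Re-evaluating evaluation. NeurIPS, 2018.

[2] D. Berriaud, R. Wattenhofer. Clone-robust weights in metric spaces: Handling redundancy bias in benchmark aggregation. AAMAS, 2026. arXiv:2502.03576.

[3] D. Berriaud, S. Wangsutthitham, R. Wattenhofer. Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024, 2026.

[4] R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inform. Theory, 1972.

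[5] F. Brandl, F. Brandt, H. G. Seedig. Consistent probabilistic social choice. Econometrica, 2016.

[6] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS, 2020.

[7] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[8] D. Gale, H. W. Kuhn, A. W. Tucker. On symmetric games. Contributions to the Theory of Games I, 1950.

[9] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[10] E. Levin, Y. Ma, M. Díaz, S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

[11] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. Combinatorica, 2007.

[12] S. Liu, I. Gemp, L. Marris, G. Piliouras, N. Heess, M. Lanctot. Re-evaluating open-ended evaluation of large language models. ICLR, 2025.

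[13] L. Marris, S. Liu, I. Gemp, G. Piliouras, M. Lanctot. Deviation ratings: A general, clone-invariant rating method. Preprint, 2025.

[14] R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. Games Econom. Behav., 1995.

[15] G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.

[16] A. D. Procaccia, B. Schiffer, S. Zhang. Clone-robust AI alignment. arXiv:2501.09254, 2025.

[17] K. Przesławski, D. Yost. Continuity properties of selectors and Michael's theorem. Michigan Math. J., 1989.

[18] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[19] R. Willett. Property A and graphs with large girth. J. Topol. Anal., 2011.

## A Complexity: proofs for Section 2

We begin with two facts that are used throughout.

**Lemma A.1 (Lifting).** *Every martingale in $K(A)$ has the form $(Ap_t)$ for a martingale $(p_t)$ in $\Delta_n$.*

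*Proof.* Given $x_0,\dots,x_T$, choose $p_T\in\Delta_n$ as a function of $x_T$ so that $Ap_T=x_T$. Set $p_t=\mathbb E[p_T\mid\mathcal F_t]$, where $(\mathcal F_t)$ is the filtration generated by $(x_t)$. Then $Ap_t=x_t$. ∎

**Lemma A.2 (Redundancy).** *If $B=PAW$ is a redundant extension, then $x\mapsto Px$ is an affine isometry from $K(A)$ onto $K(B)$ that preserves the largest coordinate.*

*Proof.* We have $W\Delta_{n'}=\Delta_n$, where $n'$ is the number of columns of $W$. Hence $K(B)=PK(A)$. For any vector $x$, the coordinates of $Px$ are convex combinations of those of $x$, and they include all of them. So $P$ preserves the norm and the largest coordinate. ∎

*Proof of Proposition 2.4.* Invariance follows from Lemma A.2. By Lemma A.1, $\sqrt{Q(A)}$ is the supremum of the seminorms
$$A\mapsto\Big(\sum_t\mathbb E\|A(p_t-p_{t-1})\|^2\Big)^{1/2}\tag{1}$$
over all martingales in $\Delta_n$. Let $H$ denote entropy in nats. Pinsker's inequality and the martingale property give
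$$\mathbb E\|p_t-p_{t-1}\|_1^2\le2\,\mathbb E\,\mathrm{KL}(p_t\,\|\,p_{t-1})=2\,\mathbb E\big[H(p_{t-1})-H(p_t)\big].$$
Summing over $t$ yields $Q(A)\le2\|A\|^2\ln n$. In particular, $\sqrt Q$ is finite and is a seminorm.

Next, let $A=XY$ be as in the definition of $\gamma_2$. Then $\|Az\|\le\|Yz\|_2$ for all $z$. Martingale increments are orthogonal, so
$$\sum_t\mathbb E\|Y(p_t-p_{t-1})\|_2^2\le\mathbb E\|Yp_T\|_2^2\le\gamma_2(A)^2.$$
The inequality $\gamma_2(A)^2\le\|A\|^2\operatorname{rank}(A)$ is a standard consequence of John's theorem [11]. ∎

## B Stability: proofs for Section 3

Write $\mu=\varepsilon\wedge\eta$. We call $x\in K_\varepsilon(A)$ *$a$-optimal* for $A$ if $U_A(x)\ge M_A-a$.

### B.1 Concavity of the potential

**Lemma B.1.** *The functions $U_A$ and $\widetilde U_A$ are nonnegative, bounded and concave. If $x$ is $a$-optimal and $y$ is $b$-optimal, then*
$$\|x-y\|\le2s+\sqrt{2(a+b)}.\tag{2}$$
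*The point $r^\star(A)$ is well defined, lies in $K_\varepsilon(A)$, and is a limit of $s^2$-optimal points.*

*Proof.* We have $0\le U_A\le Q(A)$ and
$$U_A\le\widetilde U_A\le U_A+\frac{s^2Q(A)}{1+Q(A)}.\tag{3}$$
A martingale that starts at $\theta x+(1-\theta)y$ can first jump to $x$ or $y$, with probabilities $\theta$ and $1-\theta$. It can then follow any martingale from the point it reached. This proves concavity. For $\theta=1/2$, the first jump has length $\|x-y\|/2$, so
$$U_A\Big(\frac{x+y}2\Big)\ge\frac{U_A(x)+U_A(y)}2+c\Big(\frac{\|x-y\|}2\Big).\tag{4}$$
The same inequality holds for $\widetilde U_A$ with $c_A$.

The set $K_\varepsilon(A)$ is convex. For $x,y$ as in the statement, the left side of (4) is therefore at most $M_A$. This gives $(\|x-y\|/2-s)_+^2\le(a+b)/2$, which is (2).

The cost $c_A(z)$ is at least a positive multiple of $z^2$. So the version of (4) for $\widetilde U_A$ shows that every maximizing sequence is Cauchy. Interlacing two such sequences shows that they have the same limit, which lies in the closed set $K_\varepsilon(A)$. The last term in (3) is strictly smaller than $s^2$, so the terms of a maximizing sequence are eventually $s^2$-optimal. ∎

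### B.2 Comparing nearby tables

**Lemma B.2.** *Suppose $\|A-B\|\le\delta\le s/4$ and $Q(A)\wedge Q(B)\le q$. Put*
$$\Lambda=2\delta q\Big(\frac1s+\frac1\varepsilon\Big)\le\frac{18\,\delta q}{\mu}.$$
*For every $x\in K_\varepsilon(A)$ and $\tau>0$, there is $y\in K_\varepsilon(B)$ with*
$$\|x-y\|\le6\delta/\varepsilon,\qquad U_B(y)\ge U_A(x)-\Lambda-\tau.$$

*Proof.* Let $(p_t)$ be any martingale in $\Delta_n$, and set
$$z_t=\|A(p_t-p_{t-1})\|,\qquad w_t=\|B(p_t-p_{t-1})\|.$$
Then $|z_t-w_t|\le2\delta\le s/2$. Let $(u_t)$ be the one of these two sequences that belongs to a table of complexity at most $q$. Thus $\sum_t\mathbb Eu_t^2\le q$ and $\max(z_t,w_t)\le u_t+s/2$.

First, both $c(z_t)$ and $c(w_t)$ are at most $u_t^2$. By Lemma A.1, this gives $U_A\le q$ and $U_B\le q$. Second, $c'(z)=2(z-s)_+$ and $(u-s/2)_+\le u^2/(2s)$. Hence
$$\sum_t\mathbb E|c(z_t)-c(w_t)|\le4\delta\sum_t\mathbb E(u_t-s/2)_+\le\frac{2\delta q}{s}.\tag{5}$$

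Now use Lemma A.1 to choose $(p_t)$ with $Ap_0=x$ and $\sum_t\mathbb Ec(z_t)\ge U_A(x)-\tau$. Let $x'=Bp_0$. Then $\|x-x'\|\le\delta$, and (5) gives
$$U_B(x')\ge U_A(x)-2\delta q/s-\tau.$$
Since $|\operatorname{val}(A)-\operatorname{val}(B)|\le\delta$, we have $\max_ix_i'\le\operatorname{val}(B)+\varepsilon+2\delta$.

To restore the equilibrium constraint, take $y_0\in K_0(B)$ and set
$$y=(1-\theta)x'+\theta y_0,\qquad\theta=\frac{2\delta}{\varepsilon+2\delta}\le\frac{2\delta}\varepsilon.$$
The largest coordinate is a convex function, so $y\in K_\varepsilon(B)$. Also $\|x-y\|\le\delta+2\theta\le6\delta/\varepsilon$, because $\varepsilon\le2$. Finally, concavity and $0\le U_B\le q$ give $U_B(y)\ge U_B(x')-\theta q$. ∎

The hypotheses of the lemma are symmetric in $A$ and $B$. Applying it in both directions gives
$$|M_A-M_B|\le\Lambda.\tag{6}$$

### B.3 Proof of Theorem 3.2

(*Invariance and dominance*) The map in Lemma A.2 preserves martingales, step lengths, complexity and the set $K_\varepsilon$. It therefore preserves both potentials, and $r^\star(PAW)=Pr^\star(A)$. Dominance is preserved because $r^\star(A)\in K(A)$.

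(*Stability*) Let $\delta=\eta^2\mu/(400q)$, which is at most $s/4$. Let $x$ and $x'$ be $s^2$-optimal for $A$ and $B$, respectively. Apply Lemma B.2 to $x$. By (6), the resulting point $y$ is $(s^2+2\Lambda+\tau)$-optimal for $B$. Applying (2) to $y$ and $x'$ gives
$$\|x-x'\|\le6\delta/\varepsilon+2s+\sqrt{4s^2+4\Lambda+2\tau}.$$
Let $\tau\to0$, and then let $x\to r^\star(A)$ and $x'\to r^\star(B)$. We obtain
$$\|r^\star(A)-r^\star(B)\|\le4s+2\sqrt\Lambda+\frac{6\delta}\varepsilon\le\eta\Big(\frac12+2\sqrt{\frac{18}{400}}+\frac6{400}\Big)\le\eta.$$

(*Continuity*) Let $B_k\to A$ with the shape fixed. For a martingale $(p_t)$ in $\Delta_n$, compare the total $c_A$-cost of $(Ap_t)$ with the total $c_{B_k}$-cost of $(B_kp_t)$. Their difference tends to zero uniformly over martingales. For the part involving $c$, this follows from (5). For the quadratic part, it holds because the seminorms (1) are uniformly Lipschitz and $Q$ is continuous.

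The proof of Lemma B.2 thus applies to $\widetilde U$ in both directions, with $\Lambda$ replaced by $o(1)$. In particular, the optimal values converge. Choose $x_k\in K_\varepsilon(B_k)$ within $1/k$ of $r^\star(B_k)$, with $\widetilde U_{B_k}(x_k)$ within $1/k$ of optimal. The corresponding points $y_k\in K_\varepsilon(A)$ form a maximizing sequence for $\widetilde U_A$, and $\|x_k-y_k\|\to0$. Hence $r^\star(B_k)\to r^\star(A)$. ∎

### B.4 Proof of Theorem 3.3

Write $V_i(A)=\sup_{x\in K_\varepsilon(A)}[U_A(x)+sx_i]$. Invariance follows from Lemma A.2 as before. If row $i$ dominates row $k$, then $V_i(A)\ge V_k(A)$. Also $|V_i(A)-M_A|\le s$, so $\|\rho(A)\|\le1$.

(*Accuracy*) Let $x$ be $s^2$-optimal. Then $V_i(A)\ge M_A-s^2+sx_i$, so $\rho(A)_i\ge x_i-s$.

Next choose $y\in K_\varepsilon(A)$ with $U_A(y)+sy_i\ge V_i(A)-\tau$, and put $d=\|x-y\|$. Then $\rho(A)_i\le y_i+\tau/s$, and $y$ is $(s^2+sd+\tau)$-optimal. By (2),
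$$d\le2s+\sqrt{4s^2+2sd+2\tau}.$$
So either $d\le2s$ or $d^2-6sd\le2\tau$. Letting $\tau\to0$ gives $\rho(A)_i\le x_i+6s$. Letting $x\to r^\star(A)$ gives $\|\rho(A)-r^\star(A)\|\le6s\le\eta$.

(*Lipschitz bound*) Let $\delta=\|A-B\|$. If $\delta\le s/4$, then Lemma B.2, applied in both directions, gives $|V_i(A)-V_i(B)|\le\Lambda+6s\delta/\varepsilon$. Together with (6), this yields
$$\|\rho(A)-\rho(B)\|\le\frac{2\Lambda}s+\frac{6\delta}\varepsilon\le\frac{294\,q\delta}{\eta\mu}.$$
If $\delta>s/4$, then $\|\rho(A)-\rho(B)\|\le2\le64\delta/\eta$. ∎

## C Optimality: proofs for Section 4

### C.1 Flows on graphs of large girth

Erdős and Sachs [7] proved that, for every $g\ge3$, there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices. Fix an integer $J\ge1$. Take a connected cubic graph of girth greater than $4J+2$, with vertex set $V$ and $|V|\le2^{4J+4}$. Let $d$ be its path metric. By the girth bound, every non-backtracking path of length at most $2J+1$ is the unique shortest path between its endpoints.

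For a function $x$ on the $3|V|$ directed edges, define
$$\operatorname{div}x(v)=\frac12\sum_{u\sim v}\big[x(v,u)-x(u,v)\big].$$
Then $|\operatorname{div}x(v)|\le3\|x\|$, and adding a constant to $x$ does not change its divergence.

For $\xi\in V$, let $f_\xi(v,u)=d(v,\xi)-d(u,\xi)$, so that $\|f_\xi\|\le1$. If $1\le d(v,\xi)\le2J$, then one neighbor of $v$ is closer to $\xi$ and the other two are farther. Hence
$$\operatorname{div}f_\xi(v)=-1\qquad\text{whenever }1\le d(v,\xi)\le2J.\tag{7}$$

**Lemma C.1.** *For each $w\in V$, let $y^w$ be a function on directed edges with $\operatorname{div}y^w(w)\le-3\eta$. Then $\|y^w-y^{w'}\|\ge2\eta$ for some adjacent vertices $w,w'$.*

*Proof.* Summing over vertices and reindexing the directed edges gives
$$-3\eta|V|\ge\sum_v\operatorname{div}y^v(v)=\frac12\sum_{(v,u)}\big[y^v(v,u)-y^u(v,u)\big].$$
The last sum has $3|V|$ terms, so one of them is at most $-2\eta$. ∎

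### C.2 Two families of tables

Fix $a\in(0,1/2]$. We construct two families $(A^w)_{w\in V}$. Each table has one *top row* and one row for each directed edge. The divergence of a rating vector refers to its edge coordinates. Both families satisfy
$$\operatorname{val}(A^w)=\tfrac12,\qquad\operatorname{div}x(w)\le-\tfrac a2\quad\text{for all }x\in K_\varepsilon(A^w).\tag{8}$$

**First family.** Suppose $\varepsilon\le1/16$. The columns are indexed by $\xi\in V$. Column $\xi$ has edge entries $af_\xi$ and top entry
$$\frac12+8\varepsilon\Big(1\wedge\frac{|d(w,\xi)-J|}J\Big).$$
The top row dominates the others, and its smallest entry is $1/2$. So $\operatorname{val}(A^w)=1/2$.

If $\xi=w$ or $d(w,\xi)>2J$, then the top entry is $1/2+8\varepsilon$. An $\varepsilon$-equilibrium therefore puts mass at most $1/8$ on these columns. By (7), its ratings have divergence at most $a(-7/8+3/8)=-a/2$ at $w$. This proves (8). For adjacent $w,w'$, we have
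$$\|A^w-A^{w'}\|\le8\varepsilon/J.\tag{9}$$

**Second family.** Here $\varepsilon$ is arbitrary. For $w,\xi\in V$, let $g_{w,\xi}$ be the column with top entry $1/2$ and edge entries
$$g_{w,\xi}(v,u)=a\Big(1-\frac{d(w,\{v,u\})}J\Big)_+f_\xi(v,u).$$
Let $A^w$ consist of the columns $g_{w,\xi}$ with $d(w,\xi)=J$. By (7), each has divergence $-a$ at $w$. So (8) holds.

Suppose $d(w,\xi)=J+1$, and let $\xi'$ be the predecessor of $\xi$ on the shortest path from $w$. The ball of radius $J+1$ around $w$ induces a tree, in which $\xi$ is a leaf attached to $\xi'$. If $d(w,v)\le J$, then the tree path from $v$ to $\xi$ has length at most $2J+1$ and is a shortest path. Hence $d(v,\xi)=d(v,\xi')+1$ for all such $v$, and therefore $g_{w,\xi}=g_{w,\xi'}$.

Now let $w,w'$ be adjacent, and let $\Xi=\{\xi:d(\xi,\{w,w'\})=J\}$. Each vertex of $\Xi$ is at distance $J$ or $J+1$ from $w$. Conversely, each vertex at distance $J$ from $w$ either lies in $\Xi$ or is the predecessor of a vertex of $\Xi$. So the table $(g_{w,\xi})_{\xi\in\Xi}$ arises from $A^w$ by duplicating and reordering columns. The same holds for $w'$, and
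$$\|g_{w,\xi}-g_{w',\xi}\|\le a/J\qquad\text{for all }\xi\in\Xi.\tag{10}$$

### C.3 Proof of Theorem 4.1

Set $a=12\eta$. Use the first family if $\varepsilon\le\eta$, and the second otherwise. By accuracy and (8),
$$\operatorname{div}r(A^w)(w)\le-a/2+3\eta=-3\eta.$$
Lemma C.1 gives adjacent $w,w'$ with $\|r(A^w)-r(A^{w'})\|\ge2\eta$. For the first family, take $A=A^w$ and $B=A^{w'}$. For the second, take the two tables indexed by $\Xi$, which have the same ratings as $A^w$ and $A^{w'}$ by assumption. In both cases, (9) and (10) give
$$\|A-B\|\le12(\varepsilon\wedge\eta)/J.$$
It remains to choose $J$.

(*Complexity*) The squared length of a step is at most the square of its top coordinate plus the squared length of its edge part. Applying Proposition 2.4 to these two blocks of rows gives
$$Q(A),Q(B)\le1+2a^2\ln|V|\le1+12a^2J=1+1728\,\eta^2J.$$
Take $J=\lfloor(q-1)/(1728\eta^2)\rfloor$. Since $q\ge4$ and $\eta\le1/24$, we have $J\ge1$ and $J\ge q/(4608\eta^2)$. The claim follows from $12\cdot4608\le6\cdot10^4$.

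(*Size*) The tables have at most $3|V|+1\le2^{4J+6}$ rows and columns. Take $J=\lfloor(\log_2N-6)/4\rfloor\ge1$. Then $\log_2N<4J+10\le14J$, and the claim follows. ∎

## D Other games and computation: proofs for Section 5

### D.1 Proof of Proposition 5.1

Take the families of Appendix C with $a=36\eta$ and with $8\varepsilon$ in place of $\varepsilon$. As before, use the first family if $\varepsilon\le\eta$ and the second otherwise. Apply the symmetrization of Gale, Kuhn and Tucker [8]:
$$S(A)=\begin{pmatrix}0&A&-\mathbf 1\\-A^\top&0&\mathbf 1\\\mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
Let $A=A^w$. Let $(u,p,\gamma)$ be an $\varepsilon$-equilibrium distribution of $S(A)$, and let $\alpha,\beta$ be the total masses of $u,p$. Since $\operatorname{val}(S(A))=0$, we have
$$Ap\le(\gamma+\varepsilon)\mathbf 1,\qquad A^\top u\ge(\gamma-\varepsilon)\mathbf 1,\qquad\alpha\le\beta+\varepsilon.$$
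Because $\operatorname{val}(A)=1/2$, some coordinate of $A^\top u$ is at most $\alpha/2$. Hence $\gamma\le\beta/2+3\varepsilon/2$. From $\alpha+\beta+\gamma=1$, we get $\beta\ge2/5-\varepsilon\ge1/3$. Therefore
$$\max_i(Ap)_i/\beta\le\tfrac12+\tfrac{5\varepsilon}{2\beta}\le\tfrac12+8\varepsilon.$$

The first block of ratings is $Ap-\gamma\mathbf 1$. By (8), its divergence at $w$ is at most $-\beta a/2\le-6\eta$. The output of an accurate rule thus has divergence at most $-3\eta$ at $w$, and Lemma C.1 applies.

Duplicating a column of $A$ duplicates an agent of $S(A)$, and $\|S(A)-S(B)\|=\|A-B\|$. So we obtain two antisymmetric tables at distance at most $64(\varepsilon\wedge\eta)/J$ whose ratings differ by at least $2\eta$. They have at most $2^{4J+7}$ agents.

Each of these tables is the sum of a matrix with entries bounded by $a$ and a table supported on two rows and two columns. The latter has rank at most four. By Proposition 2.4, the complexity is at most
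$$8+4a^2\ln 2^{4J+7}\le8+4\cdot10^4\,\eta^2J.$$
The assumptions on $q$, $N$ and $\eta$ allow $J=1$. Taking the largest $J$ allowed by $q$, or by $N$, completes the proof. ∎

### D.2 Proof of Corollary 5.2

A coarse correlated equilibrium exists, so $\operatorname{val}(D)\le0$. Every point of $K_\varepsilon(D)$ is therefore a vector of deviation gains that are all at most $\varepsilon$.

Payoffs are multilinear. Adding a mixed strategy as a new pure strategy thus adds mixtures of columns of $D$ and one mixture of its rows, which is a redundant extension. The table has $\prod_kn_k$ columns, so Proposition 2.4 gives the stated $q$. Each entry of $D$ is a difference of two payoffs, which gives the last claim. ∎

### D.3 Proof of Proposition 5.3

Let $s=\eta/8$, $\kappa=(\ln N)/s$ and $\lambda=s/2$. Let $d_A(j,k)$ be the distance between columns $j$ and $k$. For $p\in\Delta_n$, define
$$R_A(p)=\min_C\big[I(X;Y)+\kappa\,\mathbb E\,d_A(X,Y)\big]=\min_{\nu\in\Delta_n}\Big[-\sum_jp_j\ln\sum_k\nu_ke^{-\kappa d_A(j,k)}\Big].\tag{11}$$
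Here $X\sim p$, the variable $Y$ is the output of a channel $C$ on the columns, and $I$ is mutual information. The equality is the variational formula for rate-distortion [4]. The second expression shows that $R_A$ is concave and continuous, with values in $[0,2\kappa]$. Set
$$\sigma(A)_i=\frac1\lambda\Big(\max_p\big[R_A(p)+\lambda(Ap)_i\big]-\max_pR_A(p)\Big),$$
where both maxima are over the polytope $\{p\in\Delta_n:Ap\in K_\varepsilon(A)\}$.

(*Invariance and dominance*) The second expression in (11) depends only on the total masses that $p$ and $\nu$ give to each class of identical columns. Duplicating rows changes neither $d_A$ nor the polytope. Dominance follows directly from the definition.

(*Lipschitz bound*) If $\|A-B\|=\delta$, then $|d_A-d_B|\le2\delta$, so $|R_A-R_B|\le2\kappa\delta$. Let $p$ be feasible for $A$. As in Lemma B.2, mix it with an equilibrium of $B$, using weight $\theta\le2\delta/\varepsilon$. The result $p'$ is feasible for $B$ and satisfies
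$$\|Ap-Bp'\|\le6\delta/\varepsilon,\qquad R_B(p')\ge R_A(p)-2\kappa\delta-2\kappa\theta\ge R_A(p)-8\kappa\delta/\varepsilon.$$
The same holds with $A$ and $B$ exchanged. Hence the Lipschitz constant is at most
$$\frac{16\kappa}{\varepsilon\lambda}+\frac6\varepsilon\le\frac{2100\ln N}{\varepsilon\eta^2}.$$

(*Accuracy*) Sending each column to a nearest chosen column shows that $R_A\le\ln N+\kappa s=2\kappa s$. Fix a maximizer $p$ of $R_A$ on the polytope. For an agent $i$, let $p'$ maximize $R_A(\cdot)+\lambda(A\,\cdot)_i$, and put $d=\|Ap-Ap'\|$. Then
$$(Ap)_i\le\sigma(A)_i\le(Ap')_i,\qquad R_A(p')\ge R_A(p)-\lambda d.$$

Let $C$ be an optimal channel for $\bar p=(p+p')/2$. Its expected distortion under $\bar p$ is at most $2s$, so its distortions under $p$ and $p'$ sum to at most $4s$. Let $\nu,\nu'$ be its output laws on these two inputs. Then $d\le\|\nu-\nu'\|_1+4s$.

The mutual information under $\bar p$ is the average of those under $p$ and $p'$, plus the Jensen–Shannon divergence of $\nu$ and $\nu'$. By Pinsker's inequality, this divergence is at least $\|\nu-\nu'\|_1^2/8$. Therefore
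$$R_A(p)\ge R_A(\bar p)\ge R_A(p)-\frac{\lambda d}2+\frac{(d-4s)_+^2}8.$$
It follows that $(d-4s)_+^2\le2sd$, and so $d\le8s=\eta$. This holds for every $i$ with the same $p$, so $\|\sigma(A)-Ap\|\le\eta$.

(*Computation*) The second expression in (11) is linear in $p$ and convex in $\nu$. By the minimax theorem, each maximum in the definition of $\sigma$ is the minimum of a convex function of $\nu\in\Delta_n$. This function is evaluated by a linear program, and it is $e^{2\kappa}$-Lipschitz in the $\ell_1$ norm. The ellipsoid method [9] minimizes it to precision $\lambda\tau/2$ in the stated time. ∎

## E Limitations

Our bounds match in $\varepsilon$, $\eta$ and the complexity $q$. In terms of the number of tasks alone, they match for fixed $\eta$, and we have not determined the optimal dependence on $\eta$. We have not optimized the constants.

The guarantees concern the ratings. They do not control the equilibrium distribution itself, which is not determined by the ratings when some tasks are mixtures of others. Finally, we do not know whether a polynomial-time rule can reach the optimal radius while also being invariant to mixtures of tasks.
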